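# The lock-in and pull-in ranges for PLL of arbitrary order with RC-impedance loop filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog PLL of arbitrary order is analysed. Its loop filter is an RC impedance (real interlacing poles and zeros) other than a pure integrator. Its phase detector characteristic is Lipschitz, odd, and strictly monotone between one maximum and one minimum per period. For any loop gain, every trajectory of this model is shown to tend to an equilibrium, a one-turn cycle, or a separatrix cycle. The pull-in, lock-in, and conservative lock-in ranges are determined exactly by three test trajectories. Passing the conservative test is shown to imply global stability. For piecewise-linear characteristics, the two cycle slipping thresholds are given by explicit equations. The solution is based on an order-preserving property that appears when the phase error is taken as the independent variable.

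## I. Introduction

Phase-locked loops (PLL) synchronize an oscillator with a reference signal in communication, navigation, and computing systems [1], [2]. A designer needs to know for which frequency errors the loop locks from any state (the pull-in range), and for which it relocks after a frequency jump without slipping a cycle (the lock-in range). The second question is the Gardner problem. Rigorous definitions are given in [6], [7].

The exact theory began with the phase plane analysis of Tricomi [3], Kapranov [4], and Gubar' [5]. For piecewise-linear characteristics, exact lock-in frequencies are known for the proportional-integral (PI) filter [8], [9]. For the lead-lag filter, Blagov, Kuznetsov, Lobachev, Yuldashev, and Yuldashev found the conservative lock-in range [10], and the global stability boundary is described in [11]. All these models have order two.

For higher orders, planar comparison systems and frequency-domain criteria give estimates [12]–[14], and there are conditions for an infinite pull-in range of type 2 loops [15]. Poincaré–Bendixson theorems are available under frequency inequalities that restrict the gain [16]. In general, however, a third-order PLL can be chaotic [17]. To our knowledge, no exact lock-in range was known beyond order two, and [9] names higher-order filters as the next step. Two further questions arise already in the planar procedure of [7]. It supposes that only the largest frequency jump has to be tested, and it leaves global stability to be verified separately.

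In this article, we solve the Gardner problem for RC-impedance filters of any order and odd unimodal characteristics (assumptions (A1), (A2) below). The class contains the lag, lead-lag, and PI filters and the usual filter of the third-order type 2 loop. We describe all limit sets (Theorem 1) and determine the pull-in range (Theorem 2) and both lock-in ranges (Theorem 3). Within the pull-in range, the largest jump is indeed the decisive one. A separate stability check is never needed for the conservative lock-in range, but it can be needed for the ordinary one. Theorem 4 extends the exact formulae of [8]–[10] to any order.

Taking the phase as the independent variable is classical in the plane and goes back at least to Belyustina (see [9], [10]). We also use the comparison principle for cooperative systems [18] and a sliding argument in the spirit of [19]. The new point is that this change of variable makes the model cooperative in any dimension while the phase advances, and that the remaining motion can be controlled as well.

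## II. Mathematical model and hold-in range

Consider the baseband model [1], [6]
$$\dot\theta=\omega-Kv_{\rm F}(t).$$
Here $\theta$ is the phase error, $\omega=\omega_e^{\rm free}$ is the frequency error, and $K=K_{\rm vco}>0$. The signal $v_{\rm F}$ is the output of a minimal realization of the loop filter $F(s)$, whose input is the phase detector (PD) output $v(\theta)$. Throughout the paper we assume the following.

**(A1)** The function $v$ is Lipschitz, odd, and $2\pi$-periodic. For some $\theta_*\in(0,\pi)$ it strictly increases on $[-\theta_*,\theta_*]$ and strictly decreases on $[\theta_*,2\pi-\theta_*]$, and $v(\theta_*)=1$.

**(A2)** The transfer function is an RC impedance:
$$F(s)=F_0\frac{\prod_{j=1}^n(s+\lambda_j)}{\prod_{i=1}^N(s+\nu_i)},\qquad 0\le\nu_1<\lambda_1<\nu_2<\lambda_2<\dots,$$
where $F_0>0$, $N\ge1$, and $N\in\{n,n+1\}$. The pure integrator $F_0/s$ is excluded.

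Sinusoidal and triangular characteristics satisfy (A1). By interlacing, the residues of $1/(sF(s))$ at the points $-\lambda_j$ are positive. This gives the Foster expansion
$$Z(s):=\frac1{KF(s)}=b+ms+\sum_{j=1}^n\frac{d_js}{s+\lambda_j},\qquad b,m\ge0,\quad d_j>0.$$
Put $\beta=b+\sum d_j>0$. The loop is of type 1 if $b>0$ and of type 2 if $b=0$. With $u=Kv_{\rm F}$, a minimal realization of the filter is
$$m\dot u+\beta u=v(\theta)+\sum d_jx_j,\qquad \dot x_j=\lambda_j(u-x_j).\tag{1}$$
In the variables $y=\omega-u$, $w_j=\omega-x_j$ the model becomes
$$\dot\theta=y,\qquad m\dot y+\beta y=f(\theta)+\sum d_jw_j,\qquad \dot w_j=\lambda_j(y-w_j),\tag{2}$$
where $f(\theta)=b\omega-v(\theta)$. If $m=0$, the second equation defines $y$ as a function of the state $(\theta,w)$. System (2) is unchanged when $\omega,\theta,y,w$ all change sign.

**Definition 1** [6]. The *hold-in range* is the largest interval $|\omega|\in[0,\omega_h)$ on which there is an asymptotically stable equilibrium depending continuously on $\omega$.

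Equilibria have $y=w_j=0$ and $v(\theta)=b\omega$, and we identify them with their phases. For $b|\omega|<1$ there are two per period:
$$\alpha(\omega)\in(-\theta_*,\theta_*),\qquad\sigma(\omega)\in(\theta_*,2\pi-\theta_*).$$
We have $f>0$ on $(\sigma-2\pi,\alpha)$ and $f<0$ on $(\alpha,\sigma)$. Also $\alpha(-\omega)=-\alpha(\omega)$ and $\sigma(-\omega)=2\pi-\sigma(\omega)$. If $b>0$, then $\alpha$ strictly increases and $\sigma$ strictly decreases in $\omega$. If $b=0$, then $\alpha=0$ and $\sigma=\pi$.

Consider the Lyapunov function
$$V=\frac{my^2}2+\sum\frac{d_jw_j^2}{2\lambda_j}+U(\theta),\qquad U(\theta)=-\int_0^\theta f.$$
Along the trajectories of (2),
$$\dot V=-by^2-\sum d_j(y-w_j)^2.\tag{3}$$
Only equilibria keep $V$ constant on a time interval. This is clear for $b>0$. For $b=0$ we get $y=w_j={\rm const}$, hence $f(\theta)\equiv0$ and $y=0$.

By LaSalle's principle, every bounded trajectory tends to an equilibrium. The point $\alpha$ is a strict local minimum of $V$ and is asymptotically stable. The point $\sigma$ is not a local minimum and is unstable; we call it the saddle. Thus $\omega_h=1/b$, with $\omega_h=\infty$ for $b=0$.

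## III. Global stability analysis

**Definition 2** [6]. The model is *globally stable* if every trajectory tends to an equilibrium. The *pull-in range* is the largest interval $|\omega|\in[0,\omega_p)$ within the hold-in range on which the model is globally stable.

If $b\omega=0$, then $V$ is periodic in $\theta$, and LaSalle's principle on the cylinder gives global stability. In particular $\omega_p=\infty$ for type 2 loops, which is known (cf. [15]). If $b\omega>0$, then $y$ and $w$ are bounded for $t\ge0$ because filter (1) is stable. In this case $\theta$ is bounded below, because $V$ does not increase and $U(-\infty)=+\infty$.

### A. Limit sets

A *one-turn cycle* of period $T$ is a solution with $\theta(t+T)=\theta(t)+2\pi$ and $T$-periodic $y,w$. A *separatrix cycle* consists of an equilibrium and a trajectory with $\dot\theta>0$ that joins it to its shift by $2\pi$.

**Theorem 1.** *Assume (A1), (A2), and $\omega\ge0$. Every trajectory of (2) has one of the following properties:*

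1. *it tends to an equilibrium;*
2. *$\dot\theta>0$ for large $t$, $\theta\to+\infty$, and the limit set on the cylinder is a one-turn cycle or a separatrix cycle.*

*Any two one-turn cycles with the same $\omega$ are ordered: on one of them $y$ and all $w_j$ are, at every $\theta$, at least as large as on the other.*

The proof is given in Appendices A and B. The theorem excludes multi-turn cycles, quasiperiodic motion, and chaos.

### B. Exact pull-in range

**Theorem 2.** *Assume (A1), (A2), and $b>0$.*

1. *For each $T>0$ there is exactly one $\omega=\Omega(T)$ for which (2) has a one-turn cycle of period $T$. This cycle is unique, and $\Omega$ is continuous.*
2. *The pull-in frequency is $\omega_p=\inf_{T>0}\Omega(T)$. A one-turn cycle exists for every $\omega>\omega_p$.*
3. *At $\omega=\omega_p$ there is a one-turn cycle or a separatrix cycle.*
4. *For $0<\omega<\omega_h$, the model is globally stable if and only if the trajectory with*
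$$\theta(0)=-\theta_*,\qquad y(0)=w_j(0)=\omega+\omega_h\tag{4}$$
*is bounded.*

The proof is given in Appendix C. Thus, as in the plane [10], global stability is lost through the disappearance of equilibria, a separatrix cycle, or the birth of a cycle of the second kind. Test (4) detects the loss of stability even when the cycle is a hidden oscillation in the sense of [11].

## IV. Lock-in range and conservative lock-in range

**Definition 3** [6], [10]. The *conservative lock-in range* is the largest interval $|\omega|\in[0,\omega_l^c)$ within the pull-in range with the following property. If the model is in any equilibrium and $\omega$ changes abruptly within the interval, then no cycle slipping occurs:
$$\sup_{t>0}|\theta(t)-\theta(0)|<2\pi.$$
The *lock-in range* $[0,\omega_l)$ is defined in the same way, with stable initial equilibria only.

The filter state is continuous at the jump. So after a jump from $\omega_0$ to $\omega_1$ the initial data are $v(\theta(0))=b\omega_0$ and $y(0)=w_j(0)=\omega_1-\omega_0$. For $0<\omega<\omega_h$, the jump from $-\omega$ to $\omega$ gives two test trajectories:
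$$X^\alpha_\omega:\ \theta(0)=-\alpha(\omega),\qquad X^\sigma_\omega:\ \theta(0)=-\sigma(\omega),$$
both with $y(0)=w_j(0)=2\omega$.

**Theorem 3.** *Assume (A1), (A2). There are thresholds $0<\omega_\sigma\le\omega_\alpha\le\omega_h$ such that, for $\bullet\in\{\alpha,\sigma\}$ and $0<\omega<\omega_h$, the trajectory $X^\bullet_\omega$*

- *tends to $\alpha(\omega)$ if $\omega<\omega_\bullet$;*
- *tends to the saddle $\sigma(\omega)$ if $\omega=\omega_\bullet$;*
- *slips a cycle if $\omega>\omega_\bullet$.*

*Moreover,*
$$\omega_l^c=\omega_\sigma\le\omega_p,\qquad \omega_l=\min(\omega_\alpha,\omega_p).\tag{5}$$

The proof is given in Appendix D. In particular, if the single trajectory $X^\sigma_\omega$ relocks at $\alpha(\omega)$, then the model is globally stable for all frequency errors in $[-\omega,\omega]$. Example 3 below shows that $X^\alpha_\omega$ does not have this property.

Now let the PD characteristic be piecewise-linear:
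$$v(\theta)=\begin{cases}k\theta,&|\theta|\le1/k,\\ \kappa(\pi-\theta),&1/k\le\theta\le2\pi-1/k,\end{cases}\qquad k>\frac1\pi,\quad\kappa=\frac1{\pi-1/k}.\tag{6}$$
The triangular characteristic has $k=\kappa=2/\pi$. Put $r=v(\theta)-b\omega$. On a segment of slope $q\in\{k,-\kappa\}$, system (2) takes a form that does not contain $\omega$:
$$\dot r=qy,\qquad m\dot y+\beta y=-r+\sum d_jw_j,\qquad\dot w_j=\lambda_j(y-w_j).$$
Write it as $\dot\xi=A_q\xi$, where $\xi=(r,y,w)$ and $y$ is eliminated if $m=0$. Let $\xi_0$ be the vector with $r=-b$ and $y=w_j=1$. Let $\mu$ be the unique positive root of $\mu Z(\mu)=\kappa$, and put
$$L(\xi)=\mu\Big(my+\sum\frac{d_jw_j}{\mu+\lambda_j}\Big)-r.$$

**Theorem 4.** *Assume (A2) and (6).*

1. *Let $h(t)$ be the inverse Laplace transform of $1/(s+kKF(s))$, and let $t_*$ be the least positive root of $\int_{t_*}^\infty e^{-\mu t}h(t)\,dt=0$. Then*
$$\omega_\alpha=\Big(2k\int_0^{t_*}h(t)\,dt-b\Big)^{-1}.\tag{7}$$
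*If there is no such root, then $\omega_\alpha=\omega_h$. For type 2 loops, $\omega_l=\omega_\alpha$.*
2. *Put $\xi_1=e^{A_{-\kappa}t_1}\xi_0$ and $\xi_2=e^{A_kt_2}\xi_1$. The system*
$$L(\xi_2)=0,\qquad r(\xi_1)+r(\xi_2)+b=0\tag{8}$$
*has at most one solution $t_1,t_2>0$ with $y>0$ along both arcs. If it has one, then $\omega_l^c=(b+2r(\xi_2))^{-1}$. Otherwise $\omega_l^c=\omega_h$.*

The proof is given in Appendix E.

## V. Examples

**Example 1.** Take the triangular characteristic and the lead-lag filter $F(s)=\frac{1+\tau_2s}{1+(\tau_1+\tau_2)s}$ with $\tau_1=0.0633$, $\tau_2=0.0225$, $K=250$. Then $\mu\approx60.66$ and $t_*\approx0.02317$. Formula (7) gives $77.758$, in agreement with the lock-in frequency in [10, Fig. 3].

**Example 2.** Take the triangular characteristic and the third-order type 2 loop
$$F(s)=\frac{1+\tau_2s}{\tau_1s(1+\tau_3s)},\qquad\tau_2=\frac3p,\quad\tau_3=\frac1{3p},\quad\frac{2K}{\pi\tau_1}=\frac{p^2}3.$$
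Its linearization has a triple pole at $-p$. Here $\mu=p$, $h(t)=(1+pt-p^2t^2)e^{-pt}$, and
$$\int_{t}^\infty e^{-pt'}h(t')\,dt'=\frac{1-p^2t^2}{2p}\,e^{-2pt}.$$
Hence $t_*=1/p$, and the lock-in frequency is exactly
$$\omega_l=\frac{\pi e}{8}\,p.$$

**Example 3.** The minimum in (5) cannot be omitted. Take a lag filter with $n=0$ and $m=1$, and let $b\to0$. Put $U_0(\theta)=\int_0^\theta v$ and $S=U_0(\pi)$. If $2\omega^2<S$, then for small $b$ the trajectory $X^\alpha_\omega$ starts with $V<U(\sigma)$. Hence $\liminf\omega_\alpha\ge\sqrt{S/2}$.

Next fix $H>S$ and put $Y_0=\sqrt{2(H-U_0)}$. Over one turn, the trajectory starting at $\theta=0$, $y=Y_0(0)$ changes $y^2/2$ by $b\,(2\pi\omega-\int_0^{2\pi}Y_0\,d\theta+o(1))$. If this is positive, the trajectory lies above its own shift and is unbounded. Letting $H\to S$, we get
$$\limsup_{b\to0}\frac{\omega_p}{\omega_\alpha}\le\frac2\pi\int_0^\pi\sqrt{1-U_0(\theta)/S}\;d\theta.$$
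The right-hand side is arbitrarily small when the area under $v$ on $[0,\pi]$ is concentrated near zero, which (A1) allows.

## VI. Conclusions

Under (A1) and (A2), a PLL of any order has the same kinds of limit sets as a second-order loop, and its pull-in and lock-in ranges are determined by three test trajectories. Filters with complex poles or relative degree above one, and discontinuous characteristics, are not covered.

## Appendix A: Runs and their comparison

Denote $R=f(\theta)+\sum d_jw_j$, so that $m\dot y+\beta y=R$.

**Lemma 1.** *Let a nonconstant solution satisfy $y(t_0)=0$, $w_j(t_0)\ge0$, and $R(t_0)\le0$. Put $c=\theta(t_0)$. Then $f(c)<0$, and for all $t>t_0$ we have $\theta(t)<c$ and $U(\theta(t))<U(c)$.*

*Proof.* Let $t_0=0$. We have $f(c)\le-\sum d_jw_j(0)\le0$, and $f(c)=0$ would give an equilibrium. So $f(c)<0$.

If $R(0)=0$, then some $w_j(0)>0$. Since $f(\theta(t))-f(c)=o(t)$, in this case $\dot R(0)=-\sum d_j\lambda_jw_j(0)<0$. Thus in all cases $R<0$, and hence $y<0$, for small $t>0$.

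Put $\tilde w_j=w_j-w_j(0)e^{-\lambda_jt}$ and $g=\sum d_jw_j(0)e^{-\lambda_jt}$, so that $g\ge0\ge\dot g$. The function
$$\tilde V=\frac{my^2}2+\sum\frac{d_j\tilde w_j^2}{2\lambda_j}+U(\theta)-U(c)+g(t)(c-\theta)$$
satisfies $\tilde V(0)=0$ and
$$\dot{\tilde V}=-by^2-\sum d_j(y-\tilde w_j)^2+\dot g\,(c-\theta).$$
This derivative is nonpositive while $\theta\le c$. It cannot vanish on an initial interval, since that would force $y\equiv0$ there (for $b=0$, use $y=\tilde w_j$, $\dot{\tilde w}_j=0$, $\tilde w_j(0)=0$). So $\tilde V<0$ up to and including a first return to $\theta=c$. At such a return $\tilde V\ge0$, so there is none. Finally, $U(\theta)-U(c)\le\tilde V<0$. ∎

A *run* is a piece of a solution that starts with $y>0$ and all $w_j>0$ and is continued as long as $y>0$. The $w_j$ stay positive on it. Along a run, $y=Y(\theta)$ and $w_j=W_j(\theta)$ for $\theta\in[a,c)$. We call $(Y,W)$ the *profile* and $c$ the *end* of the run. The profile satisfies
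$$mYY'+\beta Y=f+\sum d_jW_j,\qquad W_j'=\lambda_j\Big(1-\frac{W_j}Y\Big).\tag{9}$$
If $c<\infty$, then either the run lasts forever and tends to an equilibrium, or it *stops* at a finite time. At a stop $R=m\dot y\le0$, so Lemma 1 applies. In both cases
$$Y(c-0)=0,\qquad f(c)\le0,\qquad\theta(t)\le c\ \text{ from the start of the run on}.\tag{10}$$

*Every solution with $\sup_{t\ge0}\theta=+\infty$ contains a run with $c=\infty$.* Indeed, $z_j=\theta-w_j/\lambda_j$ satisfies $\dot z_j=\lambda_j(\theta-z_j)$. Take a level $\Theta$ above $\theta(0)$ and all $z_j(0)$. When $\theta$ first reaches $\Theta$, we have $z_j<\Theta$, that is, $w_j>0$. If $y=0$ at that moment, then $R=m\dot y\le0$, and Lemma 1 contradicts unboundedness. So a run starts there, and $c=\infty$ by (10).

**Lemma 2.** *Let $(Y,W)$ be the profile of a run on $[a,c)$ for the frequency error $\bar\omega$. Let $(\theta,y,w)$ be any solution for $\omega\le\bar\omega$ such that $\theta(0)\in[a,c)$ and, at $t=0$,*
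$$y\le Y(\theta),\qquad w_j\le W_j(\theta).$$

1. *These inequalities persist while $\theta(t)\in[a,c)$. A strict inequality for $w_j$, or for $y$ when $m>0$, stays strict.*
2. *If the second solution starts with a run, the end of that run is at most $c$.*
3. *If $b(\bar\omega-\omega)>0$ and $\theta(t)\ge a$ for all $t\ge0$, then $\theta(t)<c$ for all $t\ge0$.*

*Proof.* Put $e_0=Y(\theta)-y$ and $e_j=W_j(\theta)-w_j$. By (2) and (9), whatever the signs of $y$ and $w_j$,
$$m\dot e_0+(\beta+mY')e_0=b(\bar\omega-\omega)+\sum d_je_j,\qquad\dot e_j=\lambda_j\frac{W_j}Ye_0-\lambda_je_j.$$
This is a cooperative linear system with nonnegative input ($e_0$ is eliminated if $m=0$). This proves part 1. Part 2 follows from $Y(c-0)=0$.

For part 3, suppose that $\theta$ first reaches $c$ at time $t_1$. Then $0\le y(t_1)\le Y(c-0)=0$. Let $\bar\theta(t)$ be the phase on the upper run, and define $\psi$ by $\bar\theta(\psi(t))=\theta(t)$. Since $\dot\psi=y/Y\le1$, the upper run stops at a finite time. Shift its time so that it stops at $t_1$. Then $\psi(t)\ge t$, so $\theta\ge\bar\theta$ just before $t_1$.

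At $t_1$ both phases equal $c$ and have zero derivative. Therefore $R=m\dot y\ge m\dot{\bar y}=\bar R$ at $t_1$. But part 1 gives $\bar R-R\ge b(\bar\omega-\omega)>0$, a contradiction. ∎

**Lemma 3.** *Let $\Delta$ be a constant. If $y,w_j\ge\Delta$ at some time, this persists while $v(\theta)\le b(\omega-\Delta)$. The same holds with all inequalities reversed.*

*Proof.* The functions $y-\Delta$ and $w_j-\Delta$ satisfy the last two equations of (2) with the input $f-b\Delta$ in place of $f$. These linear equations are cooperative. ∎

**Lemma 4.** *Let $(Y_l,W_l)$ be uniformly bounded profiles for frequency errors $\omega^{(l)}\to\omega$, defined on $[a_l,\infty)$ with $a_l\to-\infty$. Suppose they converge pointwise to a $2\pi$-periodic limit $(Y,W)$. Then the convergence is locally uniform, and the graph of the limit is a one-turn cycle or a separatrix cycle. Every zero of $Y$ is an equilibrium.*

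*Proof.* Let $\Gamma$ be the set of finite limits of subsequences of the points $(\theta_l,Y_l(\theta_l),W_l(\theta_l))$, over all choices of $\theta_l$. It contains the graph of $(Y,W)$. By continuous dependence, the solution through a point of $\Gamma$ stays in $\Gamma$ for all real $t$. So $y,w_j\ge0$ on this solution.

At a point of $\Gamma$ with $y=0$, the function $y(t)$ has a minimum, so $R=m\dot y=0$. Since $\theta$ cannot decrease, Lemma 1 shows that the point is an equilibrium. Near a point of $\Gamma$ with $y>0$, equations (9) are regular. The corresponding subsequence of profiles therefore converges uniformly there, and the point lies on the graph.

If $Y(\theta_0)>0$, the same regularity gives uniform convergence of the whole sequence near $\theta_0$. If $Y(\theta_0)=0$, the preceding paragraph shows that the only point of $\Gamma$ over $\theta_0$ is the equilibrium. So $\Gamma$ has exactly one point over each $\theta_0$. It follows that the limit is continuous and the convergence is locally uniform.

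If $Y>0$ everywhere, the graph is a one-turn cycle. Otherwise it consists of equilibria joined by trajectories. By (3), no trajectory leaves $\alpha$, and there is at most one other equilibrium per period. So the graph is a separatrix cycle. ∎

## Appendix B: Proof of Theorem 1

### A. Order or contraction

Let $(Y,W)$ and $(\tilde Y,\tilde W)$ be two profiles on $[a,\infty)$ for the same $\omega$, with all components bounded by $C$. If they are ordered componentwise at some $\theta$, they stay ordered by Lemma 2. We claim that otherwise $\tilde W-W$ and $\tilde Y^2-Y^2$ decay exponentially in $\theta$.

Suppose they are nowhere ordered, so that $n\ge1$. Put $\delta_0=0$ and $\delta_j=\lambda_j^{-1}\ln(\tilde W_j/W_j)$. By (9) and the mean value theorem, for $j\ge1$,
$$\delta_j'=\frac1{\tilde W_j}-\frac1{W_j}+\eta=-\gamma_j(\theta)\delta_j+\eta,\qquad\eta=\frac1Y-\frac1{\tilde Y},$$
where $\gamma_j\ge\gamma:=\lambda_1/C$. The term $\eta$ may be unbounded, but it is the same for all $j$.

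Let $D=\max_{0\le i,j\le n}(\delta_i-\delta_j)$. It is positive, because the profiles are ordered wherever $\tilde W=W$. For a maximizing pair $(i,j)$ we have $\delta_i\ge0\ge\delta_j$, and there are three cases.

- If $i,j\ge1$, then $(\delta_i-\delta_j)'=-\gamma_i\delta_i+\gamma_j\delta_j\le-\gamma D$.
- If $j=0$, then $\tilde W\ge W$. The profiles are not ordered, so $\tilde Y<Y$. Thus $\eta<0$ and $\delta_i'\le-\gamma D$.
- If $i=0$, then in the same way $\eta>0$ and $-\delta_j'\le-\gamma D$.

The right derivative of $D$ is therefore at most $-\gamma D$. Hence $|\tilde W_j-W_j|\le C\lambda_jD$ decays exponentially. If $m=0$, so does $\tilde Y-Y$, by (9). If $m>0$, then $Q=\tilde Y^2-Y^2$ satisfies
$$\frac m2Q'=-\frac{\beta}{Y+\tilde Y}\,Q+\sum d_j(\tilde W_j-W_j).$$
Since $Y+\tilde Y\le2C$, the function $Q$ decays exponentially. The claim is proved.

### B. Convergence

A trajectory that does not tend to an equilibrium has $b\omega>0$ and is unbounded above. By Appendix A it contains an infinite run, whose profile is bounded. Apply the claim to this profile and its shift by $2\pi$. For each $\theta$, the sequence $(Y^2,W)(\theta+2\pi l)$ is either eventually monotone or has summable increments. So it converges, and the limit is $2\pi$-periodic. Lemma 4 gives property 2 of the theorem.

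A one-turn cycle is unbounded, so it contains a run. By periodicity, $y,w_j>0$ on the whole cycle. The difference between the profiles of two distinct cycles is periodic and cannot decay. Hence they are ordered for large $\theta$, and by periodicity everywhere. ∎

## Appendix C: Proof of Theorem 2

Filter (1) is stable and cooperative, and its response to the constant input $1$ is $u=x_j=\omega_h$. So its response to any input of modulus at most $1$, if bounded on the whole time axis, satisfies
$$|u|\le\omega_h,\qquad|x_j|\le\omega_h.\tag{11}$$
On a one-turn cycle, $V$ decreases by $2\pi b\omega$ per period. By (3) and the Cauchy–Schwarz inequality,
$$\int_0^Ty^2\,dt\le2\pi\omega,\qquad\omega T\ge2\pi.\tag{12}$$
Solving the equation for $w_j$ on the cycle and integrating by parts gives
$$w_j(t)=\lambda_j^2\int_0^\infty e^{-\lambda_jt'}\big(\theta(t)-\theta(t-t')\big)\,dt'.\tag{13}$$

**Part 1.** Consider the compact convex set of $T$-periodic functions $\phi$ with zero mean and Lipschitz constant at most $2\omega_h$. Let $u$ be the periodic response of (1) to the input $v(2\pi t/T+\phi(t))$, and let $\langle u\rangle$ be its mean. Map $\phi$ to the zero-mean primitive of $\langle u\rangle-u$. By (11), this continuous map sends the set into itself. A Schauder fixed point gives a cycle $\theta=2\pi t/T+\phi$ for $\omega=2\pi/T+\langle u\rangle$.

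Let $\theta$ and $\tilde\theta$ be cycles of period $T$ for $\omega\le\tilde\omega$. Their inverse functions differ by a periodic function. So we can shift time to get $\theta\ge\tilde\theta$ everywhere, with equality at $t=0$. At $t=0$ we then have $y=\tilde y$ and $m\dot y\ge m\dot{\tilde y}$, while $w_j\le\tilde w_j$ by (13). Thus
$$0\le m(\dot y-\dot{\tilde y})=b(\omega-\tilde\omega)+\sum d_j(w_j-\tilde w_j)\le0.$$
Hence $\omega=\tilde\omega$, and the two states coincide.

By (11), $|\Omega(T)-2\pi/T|\le\omega_h$, and the cycles are bounded on the cylinder locally uniformly in $T$. Any limit of cycles with periods $T_l\to T$ is a cycle of period $T$. Uniqueness then gives the continuity of $\Omega$.

**Part 2.** Suppose there is an infinite run for some $\omega>0$, and let $\bar\omega>\omega$. Start a solution for $\bar\omega$ at a point of this run, with the same $\theta$ and $w$, and the same $y$ if $m>0$. By Lemma 2, its run is infinite and lies above the first one. The periodic limits from Appendix B therefore satisfy $\bar Y\ge Y\ge0$. A zero of $\bar Y$ would be an equilibrium for both $\omega$ and $\bar\omega$, which is impossible. So there is a one-turn cycle for every $\bar\omega>\omega$.

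It follows that a cycle exists for all $\omega>\inf\Omega$, and that the model is globally stable for $0\le\omega<\inf\Omega$. For $\omega>\omega_h$ there are no equilibria, so Theorem 1 gives a cycle. Thus $\inf\Omega\le\omega_h$ and $\omega_p=\inf\Omega$.

**Part 3.** Take cycles for frequency errors decreasing to $\omega_p$. Their profiles are uniformly bounded by (11), and $W_j'\le\lambda_j$. By Helly's theorem, $W$ converges pointwise along a subsequence. If $m=0$, then $Y$ converges too, by (9). If $m>0$, the functions $Y^2$ are uniformly Lipschitz by (9), and we pass to a further subsequence. Lemma 4 applies.

**Part 4.** If the model is globally stable, trajectory (4) is bounded. Otherwise some infinite run converges to a one-turn cycle or a separatrix cycle. On this limit curve, $u+\omega_h$ and $x_j+\omega_h$ are nonnegative by (11), and they satisfy (1) with the input $1+v(\theta)$. This input is positive just before $\theta$ passes $-\theta_*$. So at that moment $w_j<\omega+\omega_h$, and also $y<\omega+\omega_h$ if $m>0$.

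The same inequalities hold on the run at $\theta=-\theta_*+2\pi l$ for large $l$. If $m=0$, they imply $y\le\omega+\omega_h$. By part 2 of Lemma 2, trajectory (4) is unbounded. ∎

## Appendix D: Proof of Theorem 3

Let $0<\omega<\omega_h$, and let $c^\bullet(\omega)$ be the end of the initial run of $X^\bullet_\omega$.

### A. The largest jump gives the longest run

Consider a jump from $\omega_0$ to $\omega_1$ with $-\omega\le\omega_0<\omega_1\le\omega$. Let $c$ be the end of its initial run. We claim that
$$\begin{aligned}&c\le\min\big(c^\alpha(\omega),c^\sigma(\omega)\big)&&\text{if }\theta(0)=\alpha(\omega_0),\\&c\le c^\sigma(\omega)&&\text{if }\theta(0)=\sigma(\omega_0)-2\pi.\end{aligned}\tag{14}$$

In the first case, $v\le b\omega_0$ between the starting point of either test trajectory and $\alpha(\omega_0)$. By Lemma 3 with $\Delta=\omega-\omega_0$, the test run reaches $\alpha(\omega_0)$ with $y,w_j\ge\omega-\omega_0\ge\omega_1-\omega_0$. Lemma 2 applies from that point.

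In the second case, $v\ge-b\omega$ on $[\sigma(\omega_0)-2\pi,-\sigma(\omega)]$. By Lemma 3 with $\Delta=\omega_1+\omega$, the run after the jump has $y,w_j\le\omega_1+\omega\le2\omega$ on this interval. Either it ends in this interval, or Lemma 2 applies at $-\sigma(\omega)$.

This proves (14). In particular, $c^\alpha(\omega)\le c^\sigma(\omega)$.

### B. The thresholds

For $c=c^\bullet(\omega)$ there are three cases.

(a) $c<\sigma(\omega)$. By (10), $c\in[\alpha,\sigma)$. If the run lasts forever, it tends to $\alpha$. If it stops, Lemma 1 gives $\theta\le c$ and $U(\theta)\le U(c)<U(\sigma)\le U(\sigma-2\pi)$ afterwards. So the trajectory again tends to $\alpha$.

(b) $c=\sigma(\omega)$. The run cannot stop where $f=0$, so it tends to the saddle.

(c) $c>\sigma(\omega)$. By (10), $c\ge\alpha(\omega)+2\pi\ge\theta(0)+2\pi$, and a cycle is slipped.

Case (c) is open in $\omega$ by continuous dependence. Case (a) is open too, because the trajectory enters the forward invariant open set $\{V<U(\sigma),\ \sigma-2\pi<\theta<\sigma\}$ without reaching $\sigma$.

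*If (b) or (c) holds at $\omega_1$, then (c) holds at every $\omega\in(\omega_1,\omega_h)$.* By (14),
$$c^\bullet(\omega)\ge c^\bullet(\omega_1)\ge\sigma(\omega_1)\ge\sigma(\omega).$$
Equality throughout requires that $b=0$ and that both runs tend to $\pi$. Suppose this happens, and mark the run for $\omega$ with a bar. Choose time so that both runs pass $\theta_*$ at $t=0$. The function $P=my+\sum d_jw_j/\lambda_j$ satisfies $\dot P=-v(\theta)$. By Lemma 2, $\bar P(0)>P(0)$ and $\theta_*\le\theta(t)\le\bar\theta(t)<\pi$ for $t\ge0$. Since $v$ decreases on $[\theta_*,\pi]$, the difference $\bar P-P$ does not decrease. But it tends to zero, a contradiction.

*Case (a) holds for small $\omega$.* Otherwise (c) holds for $X^\sigma_\omega$ along a sequence $\omega\to0$. Until such a trajectory passes $\sigma$, we have $U(\sigma)\le V\le V|_{t=0}$. Both bounds tend to $S=\int_0^\pi v>0$, so $y$ and $w$ are uniformly bounded on these arcs. Take a limit of the states at which $\theta=0$. It starts a solution for $\omega=0$ with $V\equiv S$ on a time interval. This solution must be the equilibrium $\theta=0$, where $V=0$, a contradiction.

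These facts give the thresholds $0<\omega_\sigma\le\omega_\alpha\le\omega_h$ with the stated properties.

### C. The inequality $\omega_\sigma\le\omega_p$

We may assume $b>0$ and $\omega_p<\omega_h$. Take any $\omega\in(\omega_p,\omega_h)$. By Theorem 2 there is a one-turn cycle for $\omega$. Choose time on it so that $\theta(0)=-\sigma(\omega)$, and put $\varphi(t)=\theta(t)-2\omega t$. By (12), $\varphi(t-T)>\varphi(t)$. So $\varphi$ attains its minimum over $(-\infty,0]$ at some $t_1\in(-T,0]$.

Suppose $t_1<0$. At $t_1$ we have $y=2\omega$ and $m\dot y\ge0$, while $w_j\le2\omega$ by (13). Hence
$$b\omega-v(\theta(t_1))=m\dot y+by+\sum d_j(y-w_j)\ge2b\omega,$$
that is, $v(\theta(t_1))\le-b\omega$. On the other hand, $v>-b\omega$ on the interval $(-\alpha(\omega)-2\pi,-\sigma(\omega))$, whose length exceeds $\pi$. Therefore $\ell=\theta(0)-\theta(t_1)>\pi$. By (12),
$$\ell^2\le|t_1|\int_{t_1}^0y^2\,dt\le2\pi\omega|t_1|<2\ell\omega|t_1|.$$
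Thus $\varphi(0)-\varphi(t_1)=\ell-2\omega|t_1|<0$, which contradicts the choice of $t_1$.

So $t_1=0$. This gives $y(0)\le2\omega$ and, by (13), $w_j(0)\le2\omega$. The trajectory $X^\sigma_\omega$ therefore starts above the cycle, and $c^\sigma(\omega)=\infty$ by Lemma 2. Hence $\omega_\sigma<\omega$. Letting $\omega\to\omega_p$ gives $\omega_\sigma\le\omega_p$.

### D. No slipping below the thresholds

By subsection B and Definition 3, $\omega_l^c\le\omega_\sigma$ and $\omega_l\le\min(\omega_\alpha,\omega_p)$. For the converse, let $\omega<\min(\omega_\bullet,\omega_p)$. Consider a jump from $\omega_0$ to $\omega_1$ within $[-\omega,\omega]$, starting from a stable equilibrium if $\bullet=\alpha$ and from any equilibrium if $\bullet=\sigma$. By symmetry and periodicity, we may assume that $\omega_0<\omega_1$ and that $\theta(0)$ is as in (14). Then for all $t\ge0$,
$$\theta(t)\le c<\sigma(\omega)\le\sigma(\omega_1)\le\sigma(\omega_0)\le\theta(0)+2\pi.$$
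So there is no forward slip. Since $\theta(0)<\sigma(\omega_1)$, a backward slip is excluded once we show that
$$\theta(t)\ge\sigma(\omega_1)-2\pi\quad\text{for all }t\ge0.\tag{15}$$
This holds during the run. Suppose the run stops; then $c\in(\alpha(\omega_1),\sigma(\omega_1))$. If $b\omega_1\ge0$, inequality (15) follows from Lemma 1 as in case (a).

Let $b\omega_1<0$. Change all signs in the part of the solution that follows the stop. We get a solution for $\omega'=-\omega_1\in(0,\omega_p)$ that starts at $-c\in(\sigma(\omega')-2\pi,\alpha(\omega'))$ with $y=0$ and $w_j\le0$. Its phase stays at or above $-c$.

Choose $\bar\omega\in(\omega',\omega_p)$ and $a\in(\sigma(\omega')-2\pi,-c)$. Consider the solution for $\bar\omega$ that starts at $\theta=a$ with $w=0$, and with $y=0$ if $m>0$. Since $b\bar\omega-v>0$ on $[a,\alpha(\bar\omega))$, it immediately enters a run, whose end satisfies $\bar c\ge\alpha(\bar\omega)>-c$.

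Suppose $\bar c>\sigma(\bar\omega)$. By (10), $\bar c\ge\alpha(\bar\omega)+2\pi>a+2\pi$. For small $\varepsilon>0$, the profile at $a+2\pi+\varepsilon$ then lies above the profile at $a+\varepsilon$. Part 2 of Lemma 2 gives $\bar c\le\bar c-2\pi$, so $\bar c=\infty$. This contradicts $\bar\omega<\omega_p$.

Hence $\bar c\le\sigma(\bar\omega)<\sigma(\omega')$. By part 3 of Lemma 2, the phase of the reflected solution stays below $\sigma(\omega')=2\pi-\sigma(\omega_1)$. This is (15). Together with subsection C, it proves (5). ∎

## Appendix E: Proof of Theorem 4

Using $\mu Z(\mu)=\kappa$, direct differentiation along $\dot\xi=A_q\xi$ gives
$$\dot L=\mu L-(q+\kappa)y,\qquad L(\xi_0)=Z(\mu)>0.\tag{16}$$
We use two observations.

- If $y,w_j>0$ and $L=0$, then $r>0$.
- At the first zero of $y$ on a solution that starts with $y,w_j>0$, we have $L<0$. Indeed, there $r\ge\sum d_jw_j$ and $\xi\ne0$, so $r>\sum d_jw_j\,\mu/(\mu+\lambda_j)$.

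*For $0<\omega<\omega_h$, a run through $\theta=1/k$ tends to $\sigma(\omega)$ if and only if $L=0$ at that point.* On the descending segment $\dot L=\mu L$, so convergence to the saddle forces $L=0$. Conversely, let $L=0$ at $\theta=1/k$. By the first observation $r>0$, that is, $\theta<\sigma$, along the rest of the run. By the second observation the run does not stop. So it tends to the only equilibrium in $(1/k,\sigma]$.

Both test trajectories start at $\xi=2\omega\xi_0$. The corners $\theta=-1/k$ and $\theta=1/k$ correspond to $r=-1-b\omega$ and $r=1-b\omega$. Thus $X^\sigma_\omega$ tends to the saddle if and only if there are $t_1,t_2>0$, with $y>0$ along both arcs, such that
$$2\omega r(\xi_1)=-1-b\omega,\qquad2\omega r(\xi_2)=1-b\omega,\qquad L(\xi_2)=0.$$
These equations are equivalent to (8) together with $1/\omega=b+2r(\xi_2)$. For any solution of (8) with $y>0$ along both arcs we have $r(\xi_2)>0$, so the resulting $\omega$ lies in $(0,\omega_h)$. Part 2, including uniqueness, now follows from Theorem 3.

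In the same way, $X^\alpha_\omega$ tends to the saddle if and only if there is $t>0$ such that $y>0$ along the arc from $\xi_0$ to $e^{A_kt}\xi_0$ and
$$L(e^{A_kt}\xi_0)=0,\qquad1/\omega=b+2r(e^{A_kt}\xi_0).$$
By (16) and the second observation, $L$ vanishes before $y$ does. While $y>0$, the function $L$ has at most one zero, because $\dot L<0$ at each zero. So the required $t$ is exactly the least positive zero of $L$, if there is one.

The $y$-component of $e^{A_kt}\xi_0$ is the response of the linearized loop to a unit frequency jump, which is $h(t)$. Hence $r=-b+k\int_0^th$. The matrix $A_k$ is Hurwitz because $\alpha$ is asymptotically stable. So (16) gives
$$L(e^{A_kt}\xi_0)=(k+\kappa)\,e^{\mu t}\int_t^\infty e^{-\mu t'}h(t')\,dt'.$$
This proves part 1. ∎
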